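\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Fro}{\mathsf{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\nuf}{\overline{\nu}_f}
\newcommand{\nuh}{\overline{\nu}_h}

\title{A short proof that $L_p$-norm regularization is exact\\
for optimization over permutation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Liu, and Wen showed that a smooth function can be minimized over the
permutation matrices by minimizing it over the doubly stochastic matrices with an
$L_p$-norm ($0<p<1$) penalty, provided that the penalty parameter exceeds an explicit
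threshold. Their proof rests on the Birkhoff--von Neumann theorem. We give a short
self-contained proof with the same threshold. A minimizer is perturbed along the residual
of a least squares problem. The residual has to vanish, and taking integer parts then
shows that every entry of the minimizer is an integer. No extreme points, cycles,
matchings, rank counts, or induction are needed. We also give short proofs of their lower
bound for the nonzero entries of KKT points and of the local minimality of permutation
matrices, the latter with a smaller threshold.
\end{abstract}

\noindent\textbf{Key words.} permutation matrix, doubly stochastic matrix, exact penalty,
$L_p$ regularization

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:perm}
  \min_{X\in\Pi_n} f(X),
\end{equation}
where $f\colon\R^{n\times n}\to\R$ is differentiable and $\Pi_n$ consists of the
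$n\times n$ permutation matrices. The choice $f(X)=\operatorname{tr}(A^{\T}XBX^{\T})$
gives the quadratic assignment problem (QAP). With $\e=(1,\dots,1)^{\T}$, the permutation
matrices are precisely the integer points of
\[
  \Dn=\{X\in\R^{n\times n}\mid X\e=X^{\T}\e=\e,\ X_{ij}\ge 0\}.
\]
For $0<p<1$, $\epsilon\ge0$, and $\sigma>0$, Jiang, Liu, and Wen \cite{JLW} replaced
\eqref{eq:perm} with
\begin{equation}\label{eq:reg}
  \min_{X\in\Dn} F(X):=f(X)+\sigma h(X),\qquad
  h(X):=\sum_{i,j}(X_{ij}+\epsilon)^p .
\end{equation}
Their main theorem \cite[Theorem 3.2]{JLW} says that this model is exact: above an
explicit value of $\sigma$, every global solution of \eqref{eq:reg} solves
\eqref{eq:perm}. Our aim is a simpler proof of that theorem.

\subsection{Related works}
Exact concave penalties for zero-one programs go back to Raghavachari \cite{Rag}. They
were developed for nonlinear objectives by Kalantari and Rosen \cite{KR} and by Lucidi and
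Rinaldi \cite{LR}, among others. Bazaraa and Sherali \cite{BS} applied a concave quadratic
penalty to QAP.

The proof in \cite{JLW} follows the classical pattern. Chord inequalities for $f$ and for
$h$ show that $F$ is strongly concave. A minimizer is therefore a vertex of $\Dn$, and the
Birkhoff--von Neumann theorem \cite{Bir} identifies the vertices with the permutation
matrices. The recent elementary argument of Soh \cite[Section 2]{Soh} for the quadratic
penalty has the same three steps, and it also quotes the last one.

That last step carries the difficulty, as we explain after Theorem~\ref{thm:exact}. Its
standard proofs analyze the pattern of nonzero entries. They construct an alternating
cycle \cite[Section 2]{Koe}, or remove permutation matrices one at a time using Hall's
theorem \cite[Section 3.2]{BCG}, or compare the number of nonzero entries with the rank of
the constraints \cite{HW}. A variational proof was given by Zhu \cite{Zhu}.

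Our argument is closer to a different tradition. The principle that integral dual
solutions force primal integrality is due to Hoffman \cite{Hof} and to Edmonds and Giles
\cite{EG}. Rounding node potentials down and integrating over their level sets are both
folklore in network flow theory; the second device is familiar from the linear programming
proof of the max-flow min-cut theorem. We borrow these ideas, but use no theorem from
that literature.

\subsection{Our contribution}
We prove the exactness theorem for the full range of parameters in \cite{JLW}, using only
the normal equations of linear least squares and Taylor's formula in one variable. The
comparison of the curvatures of $f$ and $h$ is the idea of \cite{JLW}, but we need it only
at the minimizer and in one direction, namely a least squares residual. With this choice
the combinatorial part of the proof reduces to the single line \eqref{eq:floor}. The
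argument applies to local minimizers as it stands, so it also proves the second half of
\cite[Theorem 3.5]{JLW}.

The remaining results of \cite[Section 3.2]{JLW} depend on the Birkhoff--von Neumann
theorem as well. The lower bound for nonzero entries uses a permutation matrix through a
prescribed entry of the support. The local minimality of a permutation matrix is derived
from the directions toward the other $n!-1$ permutation matrices. We prove both results
without these tools.

\subsection{Notation}
Indices run over $\{1,\dots,n\}$. For $X\in\Dn$ we write
$\Lambda(X)=\{(i,j)\mid X_{ij}>0\}$ for its support and $\|X\|_0$ for the size of the
support. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|_{\Fro}$. The integer part of $x$ is $\lfloor x\rfloor$, and $[\,\cdot\,]$
equals $1$ or $0$ according as the enclosed statement is true or false.

\subsection{Organization}
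Section~\ref{sec:prelim} states the assumptions. The main theorem is proved in
Section~\ref{sec:exact}. Sections~\ref{sec:lower} and~\ref{sec:local} treat the two
companion results, which the main proof does not use. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
As in \cite[(2.2)]{JLW}, let $\nuf\in\R$, of either sign, be such that
\begin{equation}\label{eq:f}
  f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac{\nuf}{2}\|Y-X\|_{\Fro}^2,
  \qquad \forall\,X,Y\in\Dn .
\end{equation}
This is the only hypothesis on $f$ in the main theorem. The function
$\varphi(x)=(x+\epsilon)^p$ is smooth for $x>0$, even if $\epsilon=0$, and
\begin{equation}\label{eq:phi}
  \varphi''(x)\le-\nuh\quad\text{for }0<x\le1,\qquad
  \text{where }\ \nuh:=p(1-p)(1+\epsilon)^{p-2}.
\end{equation}

In Sections~\ref{sec:lower} and~\ref{sec:local}, $M$ denotes an upper bound for
$\|\nabla f\|_{\Fro}$ on $\Dn$. It is assumed in \cite{JLW} that $\nabla f$ is
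$L$-Lipschitz on $[0,1]^{n\times n}$. Since $\|X\|_{\Fro}\le\sqrt n$ on $\Dn$, one may
then take
\begin{equation}\label{eq:M}
  M=L\sqrt n+\|\nabla f(\mathbf 0)\|_{\Fro}.
\end{equation}

\section{Analysis of the $L_p$-norm regularization model \eqref{eq:reg}}

\subsection{Exactness}\label{sec:exact}
We begin with the main theorem.

\begin{theorem}[Jiang, Liu, and Wen]\label{thm:exact}
Let $\sigma>\max\{\nuf/\nuh,\,0\}$. Then every local minimizer of \eqref{eq:reg} is a
permutation matrix, and \eqref{eq:perm} and \eqref{eq:reg} have the same global solutions.
\end{theorem}

\begin{proof}
Let $X$ be a local minimizer with support $\Lambda$. Fix $(a,b)\in\Lambda$, and let $E$ be
the matrix with $E_{ab}=1$ and all other entries zero. Choose $u,v\in\R^n$ solving the
linear least squares problem
\[
  \min_{u,v}\ \sum_{(i,j)\in\Lambda}(E_{ij}-u_i+v_j)^2 ,
\]
and let $D$ be the residual: $D_{ij}=E_{ij}-u_i+v_j$ on $\Lambda$ and $D_{ij}=0$
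elsewhere. The normal equations are $D\e=D^{\T}\e=0$, so $X\pm tD\in\Dn$ for small $t>0$.
Apply \eqref{eq:f} to $f$, and Taylor's formula with \eqref{eq:phi} to the terms of $h$
indexed by $\Lambda$; the other terms of $h$ do not change. The first order terms cancel,
and as $t\downarrow0$ we get
\[
  0\le F(X+tD)+F(X-tD)-2F(X)\le(\nuf-\sigma\nuh)\,t^2\|D\|_{\Fro}^2+o(t^2).
\]
Since $\nuf<\sigma\nuh$, this forces $D=0$. Thus $u_i=v_j+E_{ij}$ on $\Lambda$, and
because $E_{ij}$ is an integer, also $\lfloor u_i\rfloor=\lfloor v_j\rfloor+E_{ij}$ on
$\Lambda$. The rows and columns of $X$ sum to $1$, so
\begin{equation}\label{eq:floor}
  X_{ab}=\sum_{i,j}X_{ij}E_{ij}
        =\sum_{i,j}X_{ij}\bigl(\lfloor u_i\rfloor-\lfloor v_j\rfloor\bigr)
        =\sum_i\lfloor u_i\rfloor-\sum_j\lfloor v_j\rfloor\in\Z .
\end{equation}
As $(a,b)\in\Lambda$ was arbitrary, $X\in\Pi_n$.

In particular, the minimum of the continuous function $F$ over the compact set $\Dn$ is
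attained only on $\Pi_n$. There $F-f$ is constant, so the two problems have the same
global solutions.
\end{proof}

If the Birkhoff--von Neumann theorem is taken for granted, the proof in \cite{JLW} is
short too. But that theorem is essentially the linear case of the statement to be proved.
Indeed, for $f=\langle C,\cdot\rangle$ we may take $\nuf=0$, and exactness gives
\[
  \langle C,X\rangle+\sigma h(X)\ge\min_{P\in\Pi_n}\langle C,P\rangle+\sigma h(I_n),
  \qquad\forall\,X\in\Dn,\ \sigma>0,
\]
where $I_n$ is the identity matrix. Letting $\sigma\downarrow0$ shows that no hyperplane
strictly separates a point of $\Dn$ from $\Pi_n$. Hence $\Dn$ is the convex hull of
$\Pi_n$. What the earlier proof quotes is therefore a corollary of the proof above.

\subsection{Lower bound for the nonzero entries}\label{sec:lower}
Only the following part of the KKT conditions will be needed.

\begin{definition}
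A matrix $X\in\Dn$ is \emph{stationary on its support} if, with $W=\nabla f(X)$, there
are $\lambda,\mu\in\R^n$ such that
\begin{equation}\label{eq:stat}
  W_{ij}+\sigma p\,(X_{ij}+\epsilon)^{p-1}=\lambda_i+\mu_j,
  \qquad\forall\,(i,j)\in\Lambda(X).
\end{equation}
\end{definition}

Every KKT point in the sense of \cite[Definition 3.3]{JLW} has this property, since the
multiplier of the constraint $X_{ij}\ge0$ vanishes on $\Lambda(X)$. With $M$ as in
\eqref{eq:M}, the next result gives \cite[Theorem 3.4]{JLW}. We replace the integer part
in \eqref{eq:floor} with a step function; the final estimates are essentially those of
\cite{JLW}.

\begin{theorem}[Jiang, Liu, and Wen]\label{thm:lower}
Let $\sigma>0$, let $X$ be stationary on its support, and put $N=\|X\|_0$. Then
$X_{ab}\ge K^{1/(p-1)}-\epsilon$ for all $(a,b)\in\Lambda(X)$, where
\[
  K=N^{1-p}(n+N\epsilon)^p-(n-1)(1+\epsilon)^{p-1}+\frac{\sqrt{2n}\,M}{\sigma p}.
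\]
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda(X)$, $w_0=(1+\epsilon)^{p-1}$, and $m_i=\min_jW_{ij}$. For
$(i,j)\in\Lambda$ put $w_{ij}=(X_{ij}+\epsilon)^{p-1}$ and
\[
  g_{ij}:=w_{ij}-w_0+\frac{W_{ij}-m_i}{\sigma p}\ \ge\ w_{ij}-w_0\ \ge\ 0 .
\]
By \eqref{eq:stat}, $g_{ij}=u_i-v_j$ on $\Lambda$, where
$u_i=(\lambda_i-m_i)/(\sigma p)-w_0$ and $v_j=-\mu_j/(\sigma p)$. In particular
$v_j\le u_i$ on $\Lambda$, so for every $t\in\R$,
\[
  k(t):=\sum_{\Lambda}X_{ij}\,[v_j\le t<u_i]
       =\sum_{\Lambda}X_{ij}\bigl([u_i>t]-[v_j>t]\bigr)
       =\sum_i[u_i>t]-\sum_j[v_j>t]
\]
is a nonnegative integer. For $v_b\le t<u_a$ we have $k(t)\ge X_{ab}>0$, and so
$k(t)\ge1$. Integrating over $t$ gives $g_{ab}\le\sum_\Lambda X_{ij}g_{ij}$. Since
$\sum_\Lambda X_{ij}=n$, it follows that
\[
  w_{ab}\le\sum_\Lambda X_{ij}w_{ij}-(n-1)w_0
           +\frac1{\sigma p}\sum_\Lambda X_{ij}(W_{ij}-m_i).
\]
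The first sum is at most $\sum_\Lambda(X_{ij}+\epsilon)^p\le N^{1-p}(n+N\epsilon)^p$ by
Jensen's inequality. In the second, $W_{ij}-m_i\le\sqrt2\,\|W_{i\cdot}\|_2$, where
$W_{i\cdot}$ is row $i$ of $W$. That sum is therefore at most
$\sqrt2\sum_i\|W_{i\cdot}\|_2\le\sqrt{2n}\,M$. Hence $0<(X_{ab}+\epsilon)^{p-1}\le K$, and
the claim follows because $p-1<0$.
\end{proof}

\subsection{Permutation matrices as local minimizers}\label{sec:local}
Finally, we prove a converse to the first assertion of Theorem~\ref{thm:exact}. As in
\cite{JLW}, we compare the slopes of $\varphi$ near $0$ and near $1$, but we do so for all
feasible directions at once.

\begin{theorem}\label{thm:local}
Every $P\in\Pi_n$ is a strict local minimizer of \eqref{eq:reg} provided that
\begin{equation}\label{eq:local}
  \sigma>\frac{M}{p\bigl(\epsilon^{p-1}-(1+\epsilon)^{p-1}\bigr)},
\end{equation}
where the right-hand side is read as $0$ if $\epsilon=0$.
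\end{theorem}

\begin{proof}
By \eqref{eq:local}, we have $\sigma(\varphi'(r)-\varphi'(1-r))>M$ for some small
$r\in(0,1)$. Let $Y=P+\Delta\in\Dn$ with $\Delta\ne0$ and all $|\Delta_{ij}|\le r$, and
put
\[
  s:=\sum_{P_{ij}=0}Y_{ij}=\sum_{P_{ij}=1}(1-Y_{ij})>0 .
\]
If $P_{kl}=1$, then the other entries of $Y$ in row $k$ sum to $1-Y_{kl}$, and so do the
other entries in column $l$. Hence $1-Y_{kl}\le s/2$, and every entry of $\Delta$ in row
$k$ has absolute value at most $s/2$. This holds for every row, so
$\|\Delta\|_{\Fro}^2\le\frac s2\sum_{i,j}|\Delta_{ij}|=s^2$. The mean value theorem now
gives $f(Y)-f(P)\ge-Ms$.

Since $\varphi'$ is decreasing, $\varphi(y)-\varphi(0)\ge\varphi'(r)\,y$ for
$0\le y\le r$, and $\varphi(y)-\varphi(1)\ge-\varphi'(1-r)(1-y)$ for $1-r\le y\le 1$.
Summing over the entries of $Y$, we obtain
\[
  F(Y)-F(P)\ge\bigl(\sigma(\varphi'(r)-\varphi'(1-r))-M\bigr)\,s>0. \qedhere
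\]
\end{proof}

With $M$ as in \eqref{eq:M}, the condition in \cite[Theorem 3.5]{JLW} reads
\[
  \sigma>\frac{c\,(M+2L)}{p\bigl(\epsilon^{p-1}-(1/2+\epsilon)^{p-1}\bigr)}
  \quad\text{for a constant }c>1,
\]
and this implies \eqref{eq:local}. Theorems~\ref{thm:exact} and~\ref{thm:local} thus
contain both halves of that result.

\section{Concluding remarks}\label{sec:concl}
The exactness of \eqref{eq:reg} comes from two observations. At a minimizer, the curvature
of the penalty forces each matrix unit to agree with some array $u_i-v_j$ on the support.
This relation survives taking integer parts. The form of the penalty enters only through
its continuity and \eqref{eq:phi}, so the proof applies unchanged to other smooth concave
penalties, such as the quadratic penalty $\varphi(x)=-x^2$ with $\nuh=2$. We have not
considered the algorithms of \cite{JLW} or their convergence.

\end{document}
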